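# Existence of a Stabilizing Controller Is $\Sigma^1_1$-Complete for Single-Input Bilinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that for single-input control systems $\dot x=Ax+(Bx+b)u$ with rational coefficients, deciding existence of a continuous static stabilizing feedback is $\Sigma^1_1$-complete in every sufficiently large fixed dimension. The problem is therefore as hard in degree one as in any higher degree, and it remains undecidable with an oracle for the halting problem or for any other arithmetical set. This holds for both local and global stabilization, and for feedback of class $C^r$, $0\le r\le\infty$. In the same dimensions, the stabilizable systems with real coefficients do not form a Borel set. Moreover, some rational system is globally stabilized by a bounded $C^\infty$ feedback but is not even locally stabilized by any computable continuous feedback.

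## I. Introduction

Bilinear differential equations arise whenever a control acts by changing a rate, as in population dynamics, chemical reactors and spin systems [7]. They are the simplest control systems beyond the linear ones. Since stabilizability of a linear system is settled by a rank test [18], it is natural to hope for a criterion, perhaps a more expensive one, in the bilinear case.

Ahmadi, Majumdar and Tedrake [1] proved strong NP-hardness of ten decision problems for differential equations. The last of these asks whether $\dot x=f(x)+g(x)u$ has a locally stabilizing controller of a given type, for example a smooth one. Their proof uses $f$ and $g$ of degree three. They left open both the decidability of their problems and their hardness in degrees one and two.

Much has since been learned about systems without inputs. Asymptotic stability is strongly coNP-hard in degree two [2]. Korda [11] proved that Lyapunov stability of polynomial vector fields is undecidable. Shevchenko, Liu and Liu [16] proved that asymptotic stability of homogeneous cubic vector fields is equivalent to the halting problem. Appending a decoupled controlled coordinate makes stabilizability undecidable in degree three, and this is the strongest earlier bound that we know. However, these reductions place the difficulty in the drift, and a linear drift has none. For systems with linear modes, there are NP-hardness results on controllability [17] and on finding a stable matrix in an interval family [3]. There are also undecidability results on discrete-time stabilization by switching [9] and on continuous-time stability under arbitrary switching [20]. These do not address continuous feedback for bilinear systems.

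The main obstacle in degree one is that the system cannot be made to compute on its own. The controller must be forced to do the work, whatever its form. Our idea is to build a system whose state can decay only if the controller produces periodic signals on which a certain polynomial has negative mean. Such a signal must carry, in its frequencies, a solution of a Diophantine equation, and this solution names a node of a tree. Smaller signals must name deeper nodes. A fixed point argument then shows that a continuous controller has to follow an infinite branch.

Several ingredients are borrowed. The lift to a bilinear system is Carleman's [12]. Making a logarithmic radius integrate a polynomial output, and penalizing unwanted states in that output, are ideas that appear in [11]. Fourier modes encode Diophantine solutions in [16]. Fast oscillations are a classical way to imitate additional inputs [19], and topological obstructions to continuous feedback go back to [5], [6].

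Section II collects the facts that we quote, and Section III contains the reduction. In Section IV we deduce the following for single-input bilinear systems of any sufficiently large fixed dimension:

- Existence of a static $C^r$ stabilizing feedback, local or global, is $\Sigma^1_1$-complete for each $0\le r\le\infty$.
- The stabilizable systems with real coefficients do not form a Borel set.
- Some rational system has a $C^\infty$ stabilizing feedback but no computable continuous one.

The input to the decision problem is the list of rational entries of $A$, $B$ and $b$. The first result cannot be strengthened, since the problem belongs to $\Sigma^1_1$ for polynomial systems of every degree. Our construction uses $b\neq0$, and we make no claim about polynomial, discontinuous or time-varying feedback. For background on complexity in control, see the survey [4].

## II. A few preliminaries on trees and periodic functions

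A set of integers is $\Sigma^1_1$ if it is defined by a formula "there is an infinite sequence of integers such that $\varphi$", where $\varphi$ is *arithmetical*, that is, quantifies only over integers. Complements of such sets are $\Pi^1_1$. Both classes are closed under integer quantifiers. A $\Sigma^1_1$ set is *complete* if every $\Sigma^1_1$ set reduces to it by a computable map. A complete set is not $\Pi^1_1$, and is not decidable relative to any arithmetical oracle.

A *tree* is a set of finite sequences $\sigma$ of positive integers that is closed under taking initial segments. We write $|\sigma|$ for the length of $\sigma$. By a theorem of Kleene, there is a uniformly decidable sequence of trees $\mathcal T_1,\mathcal T_2,\dots$ such that $\{k:\mathcal T_k\text{ has an infinite branch}\}$ is $\Sigma^1_1$-complete. See [15, Ch. 14–16] for these facts.

**Definition 1.** An *effective scheme* assigns an open set $O_\sigma\subseteq\mathbb R$ to each finite sequence $\sigma$ so that:

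- $O_{\sigma'}\subseteq O_\sigma$ whenever $\sigma'$ extends $\sigma$;
- the pairs $(\sigma,I)$, with $I\subset O_\sigma$ a compact interval with rational endpoints, form a recursively enumerable set.

For $\beta\in\mathbb R$, we let $T_\beta$ be the tree $\{\sigma:\beta\in O_\sigma\}$.

We use three further published results.

*Davis–Putnam–Robinson–Matiyasevich* [14]. If $\mathcal R\subseteq\mathbb Z^4$ is recursively enumerable, then it is the projection, onto the first four coordinates, of the set of integer zeros of some $Q\in\mathbb Z[n_1,\dots,n_m]$.

*Kurzweil* [13]. If the origin is locally asymptotically stable for a continuous vector field, then near the origin there is a positive definite $C^\infty$ function with negative definite derivative along the field. If the stability is global, the function can be taken global and proper.

*Horn* [8]. Let $S_0\subset S_1\subset S_2$ be convex subsets of $\mathbb R^n$, with $S_0,S_2$ compact and $S_1$ open relative to $S_2$. Let $\Pi:S_2\to\mathbb R^n$ be continuous. Suppose that for some $k\geq 1$ we have $\Pi^j(S_1)\subseteq S_2$ for $1\le j<k$ and $\Pi^j(S_1)\subseteq S_0$ for $k\le j<2k$. Then $\Pi$ has a fixed point.

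Throughout, "periodic" means $2\pi$-periodic. We write $\langle\varphi\rangle$ for the mean over a period and $\|\varphi\|=\langle|\varphi|^2\rangle^{1/2}$. A periodic $C^1$ function satisfies
$$|\varphi(t)-\varphi(t')|\le\pi\|\dot\varphi\|.\tag{1}$$
If it is complex valued and $\nu$ is real, Parseval's identity gives
$$\|\dot\varphi-i\nu\varphi\|\ge\operatorname{dist}(\nu,\mathbb Z)\,\|\varphi\|.\tag{2}$$

## III. Complexity of deciding stabilizability of bilinear systems

**Definition 2.** A continuous feedback $u(x)$ *locally stabilizes* a control system if the origin is a locally asymptotically stable equilibrium of the closed loop. If closed-loop solutions are not unique, the stability and convergence requirements apply to all of them. The feedback *globally stabilizes* the system if, in addition, every solution tends to the origin.

**Theorem III.1.** *For every effective scheme there are integer matrices $A^{(0)},A^{(1)},A^{(2)},B$ and an integer vector $b$ such that, for every $\beta\in[0,1]$, the system*
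$$\dot x=(A^{(0)}+\beta A^{(1)}+\beta^2A^{(2)})x+(Bx+b)u$$
*has the following properties. If $T_\beta$ has an infinite branch, then a bounded $C^\infty$ feedback globally stabilizes the system. Otherwise, no continuous feedback locally stabilizes it.*

The proof occupies the rest of this section. We construct a Diophantine equation, then a polynomial $L$, and finally the system.

**The equation.** Let $I_\emptyset=(0,1)$. If $I_\sigma=(a,a+l)$, let $I_{\sigma j}=(a+4^{-j}l,\ a+2\cdot4^{-j}l)$ for $j\ge1$. Distinct sequences of the same length have disjoint intervals, and the closure of $I_{\sigma j}$ lies in $I_\sigma$.

Let $\mathcal R$ consist of the integer quadruples with $n_1,n_4\ge1$ and $0\le n_2,n_3\le n_1$ for which some $\sigma$ of length $n_4$ satisfies
$$\Big[\tfrac{n_2-1}{n_1},\tfrac{n_2+1}{n_1}\Big]\subset I_\sigma,\qquad\Big[\tfrac{n_3-1}{n_1},\tfrac{n_3+1}{n_1}\Big]\subset O_\sigma.$$
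This set is recursively enumerable. Fix a polynomial $Q(n_1,\dots,n_m)$ that represents it. Let $D\ge1$ bound the degree of $Q$, and let the integer $H\ge1$ bound the sum of the absolute values of its coefficients.

**The polynomial $L$.** Put $W(\omega)=(1000HD2^D)^2(1+|\omega|^2)^D$. For $\omega\in\mathbb R^m$, $\zeta\in\mathbb C^m$ and real $\alpha,s$, define
$$\begin{aligned}\Phi={}&W(\omega)\Big[|\dot\omega|^2+Q(\omega)^2+\sum_{j=1}^m\big(|\dot\zeta_j-i\omega_j\zeta_j|^2+(|\zeta_j|^2-1)^2\big)\Big]\\&+3600\big[(\omega_1\alpha-\omega_2)^2+(\omega_1\beta-\omega_3)^2+(s\omega_4-1)^2\big].\end{aligned}$$
Here dotted letters are treated as additional variables. We take two copies of $(\omega,\zeta)$, called *registers*, with corresponding polynomials $\Phi_0$ and $\Phi_1$. The registers share $\alpha$ and $s$. With one more real variable $\lambda$, set
$$P=1600\dot\lambda^2+\lambda^2\Phi_0+(1-\lambda)^2\Phi_1.$$
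The variable $\lambda$ allows one register to be rewritten while the other is in use.

Collect $\alpha$, $\lambda$ and both registers in a vector $V\in\mathbb R^J$, where $J=6m+2$. Then $P=P(V,\dot V,s)$ is a nonnegative polynomial. Introduce variables $v=(v_0,\dots,v_J)$, write $q=v_0$, and substitute
$$V_j=\frac{v_j}{q^{2j+1}},\qquad\dot V_j=\frac{q\dot v_j-(2j+1)v_j\dot q}{q^{2j+2}}.$$
Let $d_j=6j+3$ for $0\le j\le J$. Choose a multiple $N$ of four such that $N>d_J$ and $q^NP$ is a polynomial divisible by $q^2$. Define
$$L(v,\dot v,s)=q^N(P-1)+16N^2q^{N-2}\dot q^2.\tag{3}$$
This polynomial has no constant or linear terms. Replacing each $(v_j,\dot v_j)$ by $\varepsilon^{d_j}(v_j,\dot v_j)$, with $s$ fixed, multiplies it by $\varepsilon^{3N}$.

**The system.** Consider the cascade
$$\begin{gathered}\dot x_1=x_2,\qquad\dot x_2=x_3,\qquad\dot x_3=-x_1-3x_2-3x_3+u,\\ \dot y_j=-y_j+\xi^{d_j},\qquad\dot v_j=-v_j+y_j\qquad(0\le j\le J),\end{gathered}\tag{4}$$
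where $\xi=x_1+x_3$. For the rest of this section, $x$ denotes the whole state of (4), and we abbreviate (4) to $\dot x=F(x)+b_0u$. We regard $L$ as a polynomial $L(x)$ by substituting $\dot v=y-v$ and $s=x_1^2+x_2^2$.

Give $x_1,x_2,x_3$ weight one, and give $y_j,v_j$ weight $d_j$. Let $M(x)$ be the vector of all nonconstant monomials whose weight is at most a fixed bound. We take the bound large enough that $M$ contains every coordinate of $x$ and every monomial of $L$. Differentiation along $F$ preserves weight, and differentiation along $b_0$ lowers it by one. Hence, along (4),
$$\tfrac{d}{dt}M(x)=A_1M(x)+u\,(B_1M(x)+b_1)$$
for some integer matrices $A_1,B_1$ and an integer vector $b_1$. When $u=0$, all solutions of (4) tend to zero. Since the vectors $M(x)$ span the whole space, $A_1$ is Hurwitz.

Write $L(x)=\ell^TM(x)$. The entries of $\ell$ are integer polynomials of degree at most two in $\beta$. Our bilinear system has state $(w,z,c)$, with $z\in\mathbb R$ and $c\in\mathbb C=\mathbb R^2$, and is given by
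$$\dot w=A_1w+u(B_1w+b_1),\qquad\dot z=\ell^Tw-u,\qquad\dot c=(i+u)c.\tag{5}$$
Its key property is that $\tilde c=ce^z$ obeys
$$\dot{\tilde c}=(i+\ell^Tw)\,\tilde c,\tag{6}$$
whatever the input. The first two lemmas describe how $L$ can have negative mean.

**Lemma III.2.** *Let $v$ be periodic and $C^1$, and let $s\ge0$ be periodic and continuous. If $\langle L(v,\dot v,s)\rangle<0$, then $q$ has no zero, and some $\sigma\in T_\beta$ satisfies $\langle\alpha\rangle\in I_\sigma$ and $|\sigma|\max s>1/2$.*

*Proof.* Let $\varphi=q^{N/2}\ge0$ and $\bar\varphi=\max\varphi$. By (3),
$$\langle q^NP\rangle+64\|\dot\varphi\|^2<\bar\varphi^2.$$
By (1), $\min\varphi>(1-\pi/8)\bar\varphi>\bar\varphi/2$. Thus $q$ has no zero, and $\langle P\rangle<4$.

It follows that $\|\dot\lambda\|<1/20$, so $\lambda$ varies by less than $1/6$. Therefore either $\lambda>1/3$ throughout or $1-\lambda>1/3$ throughout. For one of the registers we then have $\langle\Phi\rangle<36$, and we work with that register.

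Let $\omega^*$ be a value of $\omega(t)$ at which $W$ is smallest, and let $\gamma=6/\sqrt{W(\omega^*)}$. The definition of $W$ gives
$$\gamma HD(1+|\omega^*|)^D\le0.006.\tag{7}$$
Each of $\|\dot\omega\|$, $\|Q(\omega)\|$, $\|\dot\zeta_j-i\omega_j\zeta_j\|$ and $\||\zeta_j|^2-1\|$ is at most $\gamma$. In particular, $|\omega(t)-\omega^*|\le\pi\gamma$ and $\|\zeta_j\|\ge1/2$. By (2),
$$\operatorname{dist}(\omega_j^*,\mathbb Z)\le\frac{\gamma+\pi\gamma\|\zeta_j\|}{\|\zeta_j\|}\le(2+\pi)\gamma.$$
So there is $n\in\mathbb Z^m$ with $|\omega_j(t)-n_j|\le9\gamma<1/10$ for all $j$ and $t$.

On the cube of half-side one about $\omega^*$, we have $\sum_j|\partial_jQ|\le HD(1+|\omega^*|)^D$. At some time, $|Q(\omega(t))|\le\gamma$. Hence (7) gives $|Q(n)|\le0.06$. Thus $Q(n)=0$ and $(n_1,n_2,n_3,n_4)\in\mathcal R$. Let $\sigma$ witness this membership.

The three remaining terms of $\Phi$ are squares of functions of norm less than $1/10$. We have
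$$n_1\alpha-n_2=\frac{n_1}{\omega_1}(\omega_1\alpha-\omega_2)+\frac{n_1(\omega_2-n_2)-n_2(\omega_1-n_1)}{\omega_1}.$$
Since $0\le n_2\le n_1$ and $0<n_1/\omega_1\le10/9$, taking means gives $|n_1\langle\alpha\rangle-n_2|\le1/3$. In the same way, $|n_1\beta-n_3|\le1/3$. So $\langle\alpha\rangle\in I_\sigma$ and $\beta\in O_\sigma$. Finally, $s\omega_4>9/10$ at some time, and $\omega_4\le1.1\,n_4$. This gives $n_4\max s>1/2$. ∎

**Lemma III.3.** *Suppose $T_\beta$ has an infinite branch. Then there is a $C^\infty$ function $\Xi(s,\theta)$, defined for $0<s<1/200$ and periodic in $\theta$, with the following properties for each constant $s$:*

1. *The Fourier coefficients of $\Xi(s,\cdot)$ of orders $0$ and $\pm1$ vanish.*
2. *The periodic solution of the second line of (4) with $\xi=\Xi(s,\cdot)$ satisfies $\langle L(v,\dot v,s)\rangle<-1/4$.*

*Proof.* We first find good signals $v$, and then generate them from one scalar signal.

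The intervals $I_\sigma$ along the branch have a common point $\alpha$. By Dirichlet's approximation theorem, there are arbitrarily large $n_1$ for which $n_1\alpha$ and $n_1\beta$ are both within $1/200$ of integers. Since $I_\sigma$ and $O_\sigma$ are open, for each $k\ge1$ there is an integer zero $n^{(k)}$ of $Q$ with
$$n^{(k)}_4=k,\qquad|n^{(k)}_1\alpha-n^{(k)}_2|\le\tfrac1{200},\qquad|n^{(k)}_1\beta-n^{(k)}_3|\le\tfrac1{200}.$$
Say that a register *holds* $k$ if $\omega=n^{(k)}$ and $\zeta_j=e^{in^{(k)}_j\theta}$. If it holds $k$ and $|1/s-k|\le1$, then $|sk-1|<1/200$, and so $\Phi\le0.27$.

Whenever $|1/s-k|\le3/4$, let register $0$ hold $k$ if $k$ is even, and let register $1$ hold $k$ if $k$ is odd. In the gaps, interpolate each register smoothly in $s$. Choose a smooth $\lambda(s)\in[0,1]$ that equals one when $1/s$ is within $1/4$ of an even integer, and zero when $1/s$ is within $1/4$ of an odd integer. A register that is being interpolated then has coefficient zero in $P$. We obtain a smooth family $V(s,\theta)$ with $P\le0.27$. For $\bar v=(1,V)$, equation (3) gives $L\le-1/2$.

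Let $h_j=(\partial_\theta+1)^2\bar v_j$. If $\xi^{d_j}$ in (4) were replaced by $h_j$, the periodic solution would be $\bar v_j$. To imitate these inputs, we use continuous periodic functions $\psi_0,\dots,\psi_J$ with disjoint supports such that
$$\langle\psi_j\rangle=0,\qquad\langle\psi_j^{d_j}\rangle=1,\qquad\langle\psi_j^{d_k}\rangle=0\quad(k\ne j).$$

To construct them, place side by side triangular bumps of heights $k\operatorname{sign}(l_k)$ and widths $|l_k|$, for $1\le k\le J+2$. For odd $d$, the $d$th power of the resulting function has integral $\sum_kl_kk^d/(d+1)$. The generalized Vandermonde matrix $(k^d)$, with $d\in\{1,d_0,\dots,d_J\}$, is invertible. So we can make this integral positive for $d=d_j$ and zero for the other exponents. Shrinking all widths by a common factor fits the function into a prescribed arc, and rescaling its height normalizes it.

For real $\nu\ge1$ and $0\le\theta\le2\pi$, set
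$$\Xi_\nu(s,\theta)=\min\{1,\nu\theta,\nu(2\pi-\theta)\}\sum_{j=0}^Jh_j(s,\theta)^{1/d_j}\,\psi_j(\nu\theta),$$
using real odd roots. This function is continuous in $(\nu,s,\theta)$ and extends periodically in $\theta$. It is bounded uniformly in $\nu$, locally in $s$. Because the $\psi_j$ have disjoint supports, averaging over the fast variable shows that, as $\nu\to\infty$,
$$\int_0^\theta\Xi_\nu\to0,\qquad\int_0^\theta\big(\Xi_\nu^{d_j}-h_j\big)\to0.$$
The convergence is uniform in $\theta\in[0,2\pi]$ and locally uniform in $s$.

By the first limit, removing the Fourier modes $0,\pm1$ changes $\Xi_\nu$ by a uniformly vanishing amount, so the second limit persists. Integration by parts in the variation of constants formula then shows that the periodic solutions $(y,v)$ converge uniformly, and $v\to\bar v$ in $C^1$.

Property 2 therefore holds if $\nu=\nu(s)$ is a sufficiently large continuous function of $s$. This property is open in the uniform norm. So we may replace the resulting function by a sufficiently close $C^\infty$ function of $(s,\theta)$ and remove the three modes once more. ∎

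The margin in Lemma III.3 becomes extremely small when the signal is scaled down. The next lemma shows that it is still enough.

**Lemma III.4.** *If $T_\beta$ has an infinite branch, then a bounded $C^\infty$ feedback globally stabilizes (5).*

*Proof.* Below, $C$ denotes constants that depend only on the system, and $\delta>0$ is taken sufficiently small in terms of them. Write $\tilde c=ce^z=Re^{i\theta}$.

*Reference signals.* Let $a(R)=\delta R/\sqrt{1+R^2}$. By property 1, the equation $\partial_\theta^2\Theta+\Theta=\Xi(a(R)^2,\theta)$ has a smooth periodic solution $\Theta$ without modes $0,\pm1$. For a smooth positive function $\varepsilon(R)$ on $(0,\infty)$, to be chosen, let
$$X_1=a(R)\cos\theta+\varepsilon(R)\Theta,\qquad U=(\partial_\theta+1)^3X_1.$$
Let $X(R,\theta)$ be the periodic solution of $\partial_\theta X=F(X)+b_0U$. Its first coordinate is $X_1$. Along it, $\xi=\varepsilon\Xi$ and $s=a^2+O(\varepsilon)$. Since $U$ has mean zero, there is a unique periodic $Z$ of mean zero with $\partial_\theta Z=-U$. Define
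$$\begin{gathered}\bar L=L(X),\qquad\mu(R)=-\langle\bar L\rangle,\qquad\Psi=\int_0^\theta(\bar L+\mu),\\ \eta(R)=\max_\theta\big(|\bar L|+|\nabla L(X)|+|R\,\partial_R\Psi|\big).\end{gathered}$$

Suppose $\varepsilon$ is small and $|R\varepsilon'|\le1$. By property 2 and the homogeneity of $L$,
$$\mu\ge\varepsilon^{3N}/8,\qquad\eta=O(\varepsilon^{3N-d_J}).$$
Here the required smallness and the implied constant are locally uniform in $R>0$. Since $N>d_J$, the ratio $\eta^2/\mu$ tends to zero with $\varepsilon$.

Take $\varepsilon=\sum_{j\in\mathbb Z}\varepsilon_j\phi_j$, where $(\phi_j)$ is a smooth partition of unity subordinate to the intervals $(2^{j-1},2^{j+1})$. By choosing each $\varepsilon_j>0$ small enough, we arrange the following:

- We have $\mu>0$, $\eta\le\delta$ and $\eta^2\le\delta\mu$.
- The terms of $X,U,Z$ that contain $\varepsilon$ are bounded by $\delta$, and so are their images under $R\,\partial_R$.
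- As functions of $\tilde c$, these terms and all their derivatives tend to zero as $\tilde c\to0$.

For the last item, it suffices to control the derivatives of order at most $|j|$ on the $j$th interval. The remaining terms are linear in $\delta\tilde c/\sqrt{1+|\tilde c|^2}$. Thus $X,U,Z$ are $C^\infty$ functions of $\tilde c\in\mathbb C$ that vanish at zero. They and their images under $R\,\partial_R$ are bounded by $C\delta$. Also $\eta(R)\to0$ as $R\to0$, and we put $\eta(0)=0$.

*The feedback.* Let $\operatorname{sat}$ be a smooth nondecreasing function that is the identity on $[-\delta,\delta]$ and is bounded in absolute value by $2\delta$. Set
$$u=U(\tilde c)+\operatorname{sat}(z-Z(\tilde c)).$$
This feedback is $C^\infty$ and satisfies $|u|\le C\delta$. Closed-loop solutions therefore exist for all $t\ge0$.

Fix one such solution. Let $x(t)$ solve (4) with the same input and with $x(0)=0$. Then $|x(t)|\le C\delta$. The difference $\Delta=w-M(x)$ satisfies $\dot\Delta=(A_1+uB_1)\Delta$. Since $A_1$ is Hurwitz and $u$ is small,
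$$|\Delta(t)|\le Ce^{-t/C}|w(0)|.$$
Put $\mathcal L=\ell^Tw=L(x)+\ell^T\Delta$, and let $E=(\tilde x,\tilde z)=(x-X,\ z-Z)$. By (6), $\dot R=\mathcal LR$ and $\dot\theta=1$. Hence
$$\begin{aligned}\dot{\tilde z}&=-\operatorname{sat}(\tilde z)+(1-R\,\partial_RZ)\mathcal L,\\ \dot{\tilde x}&=F(x)-F(X)+b_0\operatorname{sat}(\tilde z)-(R\,\partial_RX)\mathcal L.\end{aligned}\tag{8}$$
Eventually $|\Delta|\le\delta^2$, and then $|\mathcal L|\le C\delta^2$. The first equation of (8) then drives $\tilde z$ into $[-\delta,\delta]$ and keeps it there. So there is a time $t_0$ after which $|\Delta|\le\delta^2$, $|\tilde z|\le\delta$ and $|E|\le C\delta$. For initial states near the origin, we can take $t_0=0$.

*Estimates for $t\ge t_0$.* Taylor's formula gives
$$|\mathcal L-\bar L|\le\eta|E|+C(|E|^2+|\Delta|),\qquad|\mathcal L|\le C(\eta+|E|^2+|\Delta|).$$
Equation (8) has the form $\dot E=A_2E+O(\delta|E|+|\mathcal L|)$. The matrix $A_2$ is block triangular with diagonal blocks $DF(0)$ and $-1$, so it is Hurwitz. A suitable positive definite quadratic form $\Gamma(E)$ therefore satisfies
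$$\dot\Gamma\le-|E|^2+C(\eta^2+|\Delta|).\tag{9}$$
If $R>0$, we also have
$$\begin{aligned}\tfrac d{dt}(\log R-\Psi)&=-\mu+(\mathcal L-\bar L)-(R\,\partial_R\Psi)\mathcal L\\&\le-\mu+C(\eta^2+|E|^2+|\Delta|).\end{aligned}$$
Add a fixed multiple of (9) and use $\eta^2\le\delta\mu$. We obtain a function $\Lambda=\log R-\Psi+C\Gamma$ such that $|\Lambda-\log R|\le C$ and
$$\dot\Lambda\le-\mu(R)/2+C|\Delta|.\tag{10}$$

Since $|\Delta|$ is integrable, $\Lambda$ converges to a finite limit or to $-\infty$. In the first case, $R$ would stay in a compact subset of $(0,\infty)$. There $\mu$ has a positive minimum, which contradicts (10). So $R\to0$. Then $\eta\to0$, and (9) gives $E\to0$. The same conclusion holds if $R\equiv0$. Thus $(w,z,c)\to0$.

Finally, for initial states near the origin, (10) gives $R(t)\le CR(0)$ for all $t$. So $\eta$ and $\Delta$ stay uniformly small, and by (9) so does $E$. This proves stability in the sense of Lyapunov. ∎

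For the converse, we extract periodic signals from an arbitrary stabilizing feedback.

**Lemma III.5.** *If a continuous feedback locally stabilizes (5), then $T_\beta$ has an infinite branch.*

*Proof.* The lift $w=M(x)$ takes solutions of
$$\dot x=F(x)+b_0u,\qquad\dot z=L(x)-u,\qquad\dot c=(i+u)c\tag{11}$$
to solutions of (5). So (11) is also locally stabilized by a continuous feedback. Take a Lyapunov function from Kurzweil's theorem. Approximate the feedback away from the origin by a smooth one, so closely that it remains continuous at the origin and the Lyapunov function still decreases strictly. Closed-loop solutions near the origin are now unique in forward time. Hence they depend continuously on their initial states.

*The return map.* The argument of $c$ advances at unit speed. The time-$2\pi$ map $\Pi$ therefore preserves the half-space of points $p=(x,z,c)$ with $c$ real and nonnegative. Let $\mathbf e$ be the unit vector along this $c$-axis. Let $S_2$ be a small closed half-ball about the origin on which the iterates of $\Pi$ converge uniformly to zero.

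Choose a relatively open half-ball $S_1$ such that all iterates of its closure lie in $\frac12S_2$. Choose a closed half-ball $S_0\subset S_1$, and choose $k$ with $\Pi^j(\overline{S_1})\subseteq\frac12S_0$ for all $j\ge k$. The hypotheses of Horn's theorem involve only finitely many iterates, and they hold with room to spare. So there is $\tau_0>0$ with the following property:

> (∗) For every continuous $\tau:S_2\to[0,\tau_0]$, the map $p\mapsto\Pi(p)+\tau(p)\mathbf e$ has a fixed point.

All such fixed points lie in the compact set
$$K=\{p\in S_2:\ \Pi(p)=p-\tau\mathbf e\text{ for some }\tau\ge0\}.$$

*Points of $K$ name nodes.* Let $p\in K\setminus\{0\}$. The origin is the only fixed point of $\Pi$ in $S_2$, so $\tau>0$. Along the solution starting at $p$, the variables $x$ and $z$ return to their initial values at time $2\pi$, while $|c|$ has decreased. Therefore
$$\int_0^{2\pi}L(x)\,dt=\int_0^{2\pi}u\,dt=\log\frac{c(2\pi)}{c(0)}<0.$$
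Since $\dot v=y-v$, the function $v$ extends to a periodic $C^1$ function, and Lemma III.2 applies. In particular, $\langle\alpha\rangle$ is a continuous function of $p\in K\setminus\{0\}$.

By stability, there are radii $\tau_0>\rho_1>\rho_2>\cdots\to0$ such that $|p|\le\rho_k$ implies $\max s\le1/(2k)$. For $p\in K$ with $0<|p|\le\rho_k$, Lemma III.2 gives a node of length greater than $k$. Taking its initial segment, we get a unique $\sigma_k(p)\in T_\beta$ of length $k$ with $\langle\alpha\rangle\in I_{\sigma_k(p)}$. The intervals of each level are open and disjoint. Hence $\sigma_k$ is locally constant on its domain, and $\sigma_{k+1}(p)$ extends $\sigma_k(p)$.

*Finding a branch.* Define
$$\begin{aligned}\mathcal N_1&=\{\sigma_1(p):p\in K,\ |p|=\rho_1\},\\ \mathcal N_{k+1}&=\{\sigma_{k+1}(p):p\in K,\ |p|=\rho_{k+1},\ \sigma_k(p)\in\mathcal N_k\}.\end{aligned}$$
These sets are finite by compactness. Each node of $\mathcal N_{k+1}$ has its parent in $\mathcal N_k$. If all of them are nonempty, König's lemma gives an infinite branch of $T_\beta$.

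Suppose instead that $\mathcal N_k=\emptyset$ for some $k$. Let $K_1$ consist of the points $p\in K\setminus\{0\}$ such that $\sigma_j(p)\in\mathcal N_j$ for every $j$ with $|p|\le\rho_j$. Membership in $K_1$ is locally constant away from the spheres $|p|=\rho_j$. It is also locally constant at these spheres, because on the $j$th sphere the $j$th condition follows from the earlier ones. Moreover, $K_1$ contains every point of $K$ with $|p|>\rho_1$, and no point with $|p|\le\rho_k$. Thus $K_1$ and $K_0=K\setminus K_1$ are disjoint compact sets, and $0\in K_0\subseteq\{|p|\le\rho_1\}$.

Choose a continuous $\tau:S_2\to[0,\tau_0]$ that equals $\tau_0$ on $K_0$ and zero on $K_1$. Let $p\in K$ be a fixed point given by (∗). If $p\in K_1$, then $p$ is a nonzero fixed point of $\Pi$, which is impossible. If $p\in K_0$, then its $c$-coordinate is at least $\tau_0>\rho_1$, which is also impossible. ∎

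*Proof of Theorem III.1.* System (5) is bilinear with a single input. Its coefficients are integers, except for the entries of $\ell$, which are integer polynomials of degree at most two in $\beta$. The two assertions are Lemmas III.4 and III.5. ∎

## IV. Complexity of several stabilization problems

We now apply Theorem III.1 to particular schemes. We call a continuous feedback *computable* if, on some closed ball of rational radius about the origin, a program can produce for each $j$ a rational polynomial within $2^{-j}$ of it.

**Theorem IV.1.** *For every sufficiently large $n$, the following hold for the single-input systems $\dot x=Ax+(Bx+b)u$ on $\mathbb R^n$.*

*(a) For each $r\in\{0,1,\dots,\infty\}$, deciding from rational $A,B,b$ whether a locally stabilizing $C^r$ feedback exists is $\Sigma^1_1$-complete. The same is true for global stabilization.*

*(b) For each of these notions of stabilizability, the set of real triples $(A,B,b)$ that are stabilizable is not Borel.*

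*(c) Some system with rational coefficients is globally stabilized by a bounded $C^\infty$ feedback, but is not locally stabilized by any computable continuous feedback.*

*Proof.* Appending a decoupled equation $\dot x_{n+1}=-x_{n+1}$ preserves both conclusions of Theorem III.1. So it is enough to obtain the required systems in one dimension.

(a) Let $O_\sigma$ be the union of the disjoint intervals $\big(1/(k+\frac12),\,1/(k-\frac12)\big)$ over all $k\ge1$ with $\sigma\in\mathcal T_k$. This is an effective scheme, and $T_{1/k}=\mathcal T_k$. Setting $\beta=1/k$ in Theorem III.1 gives a computable sequence of rational systems of one fixed dimension. For each of the stated notions, the $k$th system is stabilizable exactly when $\mathcal T_k$ has an infinite branch. This proves hardness.

We prove membership for all control-affine systems with rational polynomial coefficients. By the theorems of Kurzweil and Lyapunov, local stabilizability is equivalent to the existence, on a ball of rational radius, of two objects:

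- a $C^r$ feedback for which the origin is an equilibrium;
- a positive definite $C^1$ function with negative definite derivative along the closed loop.

In the global case, both are defined everywhere and the function is proper. Code each object by a sequence of rational polynomials that converges at rate $2^{-j}$ in the relevant norms on compact sets. Being such a code is an arithmetical condition. The two definiteness conditions say that each compact annulus admits a positive rational margin, which can be tested at rational points. These conditions, the equilibrium condition and properness are all arithmetical in the codes. Hence stabilizability is $\Sigma^1_1$.

(b) Let $a_1,a_2,\dots$ denote the partial quotients of the continued fraction of $\beta\in(0,1)$. Put $O_\emptyset=\mathbb R$. For $\sigma=(j_1,\dots,j_k)$, let $O_\sigma$ be empty unless $j_1<\dots<j_k$. In that case, let $O_\sigma$ be the union of the open continued fraction intervals of rank $j_k$ on which $a_{j_1}\mid a_{j_2}\mid\dots\mid a_{j_k}$.

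This is an effective scheme. The tree $T_\beta$ has an infinite branch exactly when $\beta$ is irrational and its partial quotients have an infinite subsequence in which each term divides the next. These numbers form Lusin's analytic non-Borel set [10, Sec. 27]. By Theorem III.1, this set is the preimage of the stabilizable triples under a continuous map of $[0,1]$. So those triples do not form a Borel set.

(c) Consider the systems from (a). The statement that a coded continuous feedback is locally stabilizing is $\Pi^1_1$. Indeed, apart from integer quantifiers, it only quantifies universally over closed-loop solutions. Programs are indexed by integers. Hence the set of $k$ for which the $k$th system has a computable locally stabilizing feedback is $\Pi^1_1$.

This set is contained in $\{k:\mathcal T_k\text{ has an infinite branch}\}$, which is not $\Pi^1_1$. So the containment is strict. Any $k$ in the difference gives the required system. ∎

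**Remark IV.1.** If $B=0$, the system is linear, and the rank test decides all the problems in (a). Thus, with a linear drift, raising the degree of $g$ from zero to one takes the problem from decidable to $\Sigma^1_1$-complete. By the proof of (a), higher degrees and additional inputs make it no harder. Part (b) also excludes criteria that are not algorithms. No condition built from continuous functions of the coefficients by limits, inequalities and countable logical operations can be both necessary and sufficient.

## V. Conclusions and open problems

For continuous and for smooth static feedback, we have determined the exact complexity of the controller existence problem of [1]. The problem reaches its maximal complexity in degree one, with a single input and in a fixed dimension. Every algorithmic test for stabilizability of bilinear systems must therefore be incomplete. So must every synthesis method that returns a computable continuous controller, even when it is promised that a smooth one exists.

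Our dimension is very large, and we have not tried to find the smallest dimension in which the problem is undecidable. The proof uses the constant vector $b$ in an essential way, so it does not cover homogeneous systems $\dot x=(A+uB)x$. It also does not determine the complexity of stabilizing bilinear systems by linear or polynomial feedback, since the controllers of Lemma III.4 are smooth but not analytic.
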